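# Every Coefficient Counts: Sharp Capacity of Dense and Factorized Reduced-Basis Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-basis neural operators such as AMOR send each of their $w$ channels through the same $k$ fixed modes. They couple the results by a tensor with $w^2k^2$ entries, or $wk(w+k)$ in factorized form. We ask how many of these entries the network can put to use, and prove that it can use all of them up to a constant factor. The basis only needs to satisfy a Jackson estimate. This holds for polynomials and, with high probability, for POD bases computed from as few as $k+1$ snapshots of a smooth Matérn field. AMOR then reproduces any encoder–decoder network of width $n$, at the spatial resolution of $n$ optimal modes and with the same order of parameters, even when $n\gg k$. For linear operators that gain $m$ derivatives on $H^s$, the worst-case error with $\mathsf P$ continuously chosen coefficients has exact order $\mathsf P^{-(s+m)/(2d)}$, however $\mathsf P$ is divided among depth, width and modes. Factorizing at fixed width therefore multiplies the error by $\min(w,k)^{(s+m)/(2d)}$. At a fixed parameter count the ranking reverses. Factorized networks reproduce dense ones at constant overhead, whereas the converse at bounded depth requires order $\mathsf P^{4/3}$ coefficients.

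## 1. Introduction

Surrogates for parametric PDEs on irregular domains are often built on reduced bases, since proper orthogonal decomposition (POD) needs only snapshots and no structured grid. In an encoder–decoder network such as PCA-Net [3], the basis also fixes the attainable accuracy. The output lies in a $k$-dimensional space, so a larger latent network cannot remove the truncation error [4].

Adaptive Modal Operator Refinement (AMOR), introduced by Voderholzer, Vetter and O'Leary-Roseberry [1], alternates reduced-basis couplings with nonlinearities in physical space. Nearly all its parameters lie in coefficient tensors that connect every mode of every channel to every other.

It is not evident that such a tensor is useful. Without the nonlinearity, a scalar network with one basis collapses to a multiple of the identity plus a $k\times k$ matrix, whatever its width and depth. The universality proof in [1] reads a single encoding mode and applies equally to the much smaller factorized tensor. We therefore ask: *how much of the coefficient tensor can AMOR use, and what is lost by factorizing it?*

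Our contributions are:

- **(C1) Refinement of a fixed basis.** From $k$ modes and no coordinate inputs, AMOR generates a space with the approximation power of $n\gg k$ optimal modes. It runs any encoder–decoder network on that space with constant overhead in parameters (Theorem 2).
- **(C2) A sharp capacity law.** We determine the worst-case error over Sobolev classes of linear operators, jointly in depth, width and basis size, for both tensor formats and without logarithmic losses (Theorem 3).
- **(C3) A sharp comparison of the formats.** Per parameter, the factorized tensor is never weaker than the dense one. At bounded depth it can be stronger by the exponent $4/3$, and by no more (Theorem 4).

**Related Work.** Lanthaler, Li and Stuart [2] proved universality with one mode and growing width, and studied the balance between channels and Fourier modes numerically. Their theorem and its extension in [1] give no rates. Quantitative results for Fourier neural operators use trigonometric structure. They let the number of modes grow [5], treat particular families of discontinuous solutions [6], or use a width at least as large as the number of resolved coefficients [7]. Rates for encoder–decoder networks [4, 8, 9] enlarge the basis as the tolerance decreases. We know of no earlier sharp rate for a deep operator with a fixed snapshot basis, or comparison of the two tensor formats.

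Several ingredients have precedents. Generating modes from a constant channel is due to [1]. Our refined space is a discontinuous relative of partition-of-unity spaces [10], and it groups distant cells by color as in matrix probing [11]. The correction argument in Lemma 6 is in the spirit of [12]. The lower bounds use the Borsuk–Ulam method of [13]. Up to permutations, the factorized tensor is a Monarch matrix [14].

## 2. Mathematical Setup and Theory

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\|\cdot\|_j$ denote the norm of $H^j(\Omega)$. We consider scalar fields and one reduced space $V\subset L^2(\Omega)$ of dimension $k$, used for both input and output. An orthonormal basis of $V$ defines the decoder $\Phi:\mathbb R^k\to V$ and the encoder $\Phi^*$.

### 2.1 Operator Learning Framework

An AMOR network of width $w$ and depth $L\ge1$ lifts its input $a$ to channels $z^{(0)}_j=\alpha_ja+\beta_j$, $j\le w$. It then applies the blocks

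$$
z^{(\ell+1)}=z^{(\ell)}+\sigma\big(W^{(\ell)}z^{(\ell)}+\Phi\,T^{(\ell)}\Phi^*z^{(\ell)}+b^{(\ell)}\big),\qquad \ell=0,\dots,L,\tag{1}
$$

where the residual term $z^{(\ell)}$ is omitted for $\ell=1$. A pointwise network with one hidden layer of width $w$ produces the output. Here $W^{(\ell)}\in\mathbb R^{w\times w}$, $b^{(\ell)}\in\mathbb R^w$, the maps $\Phi,\Phi^*$ act channelwise, and

$$
(TZ)_{\mu',i}=\sum_{\mu,j}T_{\mu',\mu,i,j}Z_{\mu,j}.
$$

This is the architecture of [1] with unit gates, zero offsets, and no conditioning or global skip.

A tensor is *dense* if it is unrestricted, and *factorized* if $T_{\mu',\mu,i,j}=\mathsf B_{\mu',\mu,i}\mathsf A_{\mu,i,j}$. The number of coefficients per block is

$$
p=w^2k^2\ \ \text{(dense)},\qquad p=wk(w+k)\ \ \text{(factorized)}.\tag{2}
$$

The total number of parameters is comparable to $Lp$. We assume that

$$
\sigma\text{ is Lipschitz},\qquad\sigma(0)=0,\qquad\sigma(x)-x_+\to0\ \text{ as }|x|\to\infty.\tag{3}
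$$

ReLU, GELU and SiLU qualify. A class of networks *realizes* an operator if its members approximate that operator arbitrarily well, uniformly on each compact subset of $L^2(\Omega)$. Depth, width and basis stay fixed in this limit. Padding with zeros shows that the class grows with $L$ and $w$.

### 2.2 Regular Reduced Bases

Fix integers $r\ge2$ and $t>r+d/2$, and put $\delta=k^{-1/d}$. We call $V\subset H^t(\Omega)$ *regular*, with constant $C_J$, if some linear map $J:H^t(\Omega)\to V$ satisfies the Jackson estimate

$$
\|u-Ju\|_0+\delta^t\|Ju\|_t\le C_J\,\delta^t\|u\|_t.\tag{4}
$$

We do not assume that $V$ contains constants or coordinates, or that its modes are localized.

**Proposition 1 (Polynomial and POD bases).** *The following spaces are regular, with $C_J$ independent of $k$ and of the number of snapshots.*

1. *The polynomials of total degree at most $q$, for any $q$.*
2. *With probability at least $1-3e^{-k/32}$, the span of the first $k$ mean-centered POD modes of $n_s\ge k+1$ independent samples of a Gaussian field whose Cameron–Martin space is $H^\nu(\Omega)$, $\nu>t+d/2$.*

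Sufficiently smooth Matérn fields restricted to $\Omega$ are examples of the second kind. The proof is in A.6. From now on, $c,C>0$ depend only on $\Omega,r,t,C_J$ unless stated otherwise.

### 2.3 Emulation Beyond the Basis Resolution

An *encoder–decoder network* of width $n$ with $D$ hidden layers is a map

$$
\Psi=F_D\circ\sigma\circ F_{D-1}\circ\cdots\circ\sigma\circ F_0:L^2(\Omega)\to L^2(\Omega),
$$

where the $F_l$ are continuous and affine and all intermediate spaces are $\mathbb R^n$. This includes PCA-Net with arbitrary bases, unrelated to $V$. For $D=0$ it includes every bounded linear operator.

**Theorem 2 (Emulation with a fixed basis).** *Let $V$ be regular, $k,w\ge C$ and $n\ge k$. There is a space $U_n\supset V$ of dimension at most $Cn$, depending only on $V$ and $n$, whose orthogonal projection satisfies*

$$
\|u-P_nu\|_0\le Cn^{-s/d}\|u\|_s\qquad(s=0,\dots,r).\tag{5}
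$$

*For every encoder–decoder network $\Psi$ of width $n$ with $D$ hidden layers, the operator $P_n\circ\Psi\circ P_n$ is realized by AMOR with basis $V$, width $w$ and depth*

$$
L\le C(D+1)\lceil n^2/p\rceil .
$$

*This holds for either tensor format, with $p$ as in (2).*

If $n^2\ge p$, then AMOR uses $O((D+1)n^2)$ parameters, the same order as a fully connected network of that size. The projections cost little. If $\Psi$ is $\Lambda$-Lipschitz and approximates a target $\Psi^\dagger$ at $a$ with error $\varepsilon$, then (5) bounds the error of $P_n\Psi P_n$ by

$$
\varepsilon+Cn^{-s/d}\big(\Lambda\|a\|_s+\|\Psi^\dagger(a)\|_s\big).
$$

The proof rests on a property of regular spaces. A union of order $k$ separated balls, *however small their radius*, is essentially the positivity set of one element of $V$ (Lemma 6). A channel restricted to such a set can spend all its modes on those balls.

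### 2.4 Sharp Approximation Rates

Fix integers $s\ge1$ and $m\ge0$ with $s+m\le r$, and let $K$ be the unit ball of $H^s(\Omega)$. Let $\mathfrak L$ consist of the bounded linear operators on $L^2(\Omega)$ with

$$
\|\mathcal Au\|_{s+m}\le\|u\|_s,\qquad\|\mathcal A^*u\|_m\le\|u\|_0 .
$$

Up to scaling, $\mathfrak L$ contains smooth transport operators ($m=0$) and the solution operators of smooth second-order elliptic Dirichlet problems ($m=2$). Define

$$
\mathcal E(L,w,V)=\inf_{\theta(\cdot)}\ \sup_{\mathcal A\in\mathfrak L}\ \sup_{a\in K}\|\mathcal Aa-\Psi_{\theta(\mathcal A)}(a)\|_0 .
$$

As in [13], the infimum runs over all choices of the AMOR parameters $\theta$ that depend continuously on $\mathcal A$, here in the $L^2$ operator norm.

**Theorem 3 (Capacity of AMOR).** *For regular $V$, for $L,w,k\ge C$, and for either tensor format,*

$$
c\,(Lp)^{-\frac{s+m}{2d}}\le\mathcal E(L,w,V)\le C\,(Lp)^{-\frac{s+m}{2d}}.
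$$

*The lower bound holds for every fixed basis. If continuity is dropped and each parameter is stored with $B$ bits, it holds with $BLp$ in place of $Lp$.*

### 2.5 Dense and Factorized Coefficient Tensors

Let $\tau$ be a smooth bi-Lipschitz diffeomorphism of $\mathbb R^d$ that maps $\Omega$ into itself and is not the identity there. Write $\mathcal Ta=a\circ\tau$ for the associated transport operator.

**Theorem 4 (Comparison at equal parameter count).**

1. *For any basis, each dense network of depth $L$ and width $w$ is realized by factorized networks of depth $3L+5$ and width $O(w\min(w,\sqrt k))$. These have $O(Lw^2k^2)$ parameters, with absolute constants.*
2. *Each factorized network with $p$ coefficients per block is a dense network with at most $p^{4/3}$ coefficients per block.*
3. *At bounded depth the exponent $4/3$ is sharp. For regular $V$ and $k\ge C$, some factorized network with $L=3$, $w=k$ and $p=2k^3$ approximates $\mathcal T$ on $K$ with error at most $\varepsilon_k=Ck^{-2s/d}$. A dense network of depth $L'$ with error at most $2\varepsilon_k$ has at least $c\,p^{4/3}/L'$ parameters, whatever its width and basis. Here $c,C$ also depend on $\tau$.*

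Part 3 places no continuity or size restriction on the weights. Theorems 2–4 are proved in A.5.

## 3. Results and Discussion

Write the worst-case error over $\mathfrak L$ as $n_{\rm eff}^{-(s+m)/d}$. Up to constants, the effective number of modes is as follows.

| Architecture with $k$ modes | Coefficients per block | $n_{\rm eff}$ |
|---|---|---|
| PCA-Net, any latent network | not applicable | at most $k$ |
| Mode-diagonal tensor, as in Fourier neural operators | $w^2k$ | at most $w\sqrt{Lk}$ |
| Factorized AMOR | $wk(w+k)$ | $\sqrt{Lwk(w+k)}$ |
| Dense AMOR | $w^2k^2$ | $wk\sqrt L$ |

The first two rows follow from the lower-bound construction for Theorem 3.

**Basis size.** At bounded depth, dense AMOR with $w\asymp k\asymp\sqrt n$ matches $n$ optimal modes. It stores order $\sqrt n$ modes, and that many snapshots suffice to compute them. No other fixed basis improves the order of the worst-case error.

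**Factorization.** At fixed width, factorizing divides $n_{\rm eff}$ by a factor of order $\sqrt{\min(w,k)}$. Spending the saved parameters on width recovers the entire dense class, up to constants. For transport at bounded depth it does better: with $\mathsf P$ parameters the factorized error is $O(\mathsf P^{-2s/(3d)})$, while the dense error is at least of order $\mathsf P^{-s/(2d)}$.

## 4. Limitations

The results concern scalar fields in the continuum. The constructions use large weights, the constants are not optimized, and nothing is claimed about training. The lower bound in Theorem 3 requires continuous or finite-precision parameters, and it is a worst case over a class. Individual operators can be easier, as transport shows.

Assumption (3) excludes tanh. Laplacian eigenbases carry boundary conditions that in general violate (4), so the upper bounds that need regularity do not cover them.

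## 5. Conclusions

The size of a regular reduced basis does not limit the resolution of AMOR. Worst-case accuracy is set by the number of coefficients, however they are divided among depth, channels and modes. Per coefficient, the factorized format is at least as expressive as the dense one, and at bounded depth it can be polynomially more efficient.

## Appendix A. Extended Theory

We first construct the refined space, then show how AMOR computes on it.

### A.1 Notation and Standing Assumptions

Unless stated otherwise, $V$ is regular. Let $u\mapsto\tilde u$ be Stein's linear extension operator, which is bounded from $H^j(\Omega)$ to $H^j(\mathbb R^d)$ for all $j\le t$. Balls are closed, and $B(X,h)=\bigcup_{x\in X}B(x,h)$.

Put $\rho=R\delta$. The number $R\ge1$ is fixed large enough for the contractions in Lemmas 5 and 6; the constants in this subsection and in those two proofs do not depend on it. We then take $k$ so large that $\rho\le1$ and $C_J\delta^t<1$.

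By (4), $\|\mathbf 1-J\mathbf 1\|_0<\|\mathbf 1\|_0$, so $\Phi^*\mathbf 1\ne0$. Hence

$$
\text{every }g\in V\text{ equals }\Phi M\Phi^*\mathbf 1\text{ for some }M\in\mathbb R^{k\times k}.\tag{6}
$$

For a cube $Q$ of the grid of side $\rho$, let $3Q$ be its closed concentric triple. Define

$$
\|u\|_{(\lambda)}=\|u\|_0+\lambda^t\|u\|_t,\qquad
|u|_Q=\max_{|\alpha|\le r}\rho^{|\alpha|}\sup_{3Q}|\partial^\alpha\tilde u|,\qquad
[u]^2=\rho^d\sum_Q|u|_Q^2 .
$$

Since $t>r+d/2$, the Sobolev embedding on a cube $Q'$ of side $\lambda$ gives, for $|\alpha|\le r$,

$$
\lambda^{d+2|\alpha|}\sup_{Q'}|\partial^\alpha\tilde u|^2\le C\big(\|\tilde u\|_{L^2(Q')}^2+\lambda^{2t}|\tilde u|_{H^t(Q')}^2\big).
$$

Summing with $\lambda=\rho$ gives the first estimate below. Summing with $\lambda=\delta$ gives $[u]\le CR^{r+d/2}\|u\|_{(\delta)}$, which together with (4) gives the second:

$$
[f]\le C\|f\|_{(\rho)},\qquad[f-Jf]\le C\eta\|f\|_{(\rho)},\qquad\eta=R^{r+d/2-t}.\tag{7}
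$$

Note that $\eta\to0$ as $R\to\infty$.

A set $X\subset\Omega$ is *separated* if its points are at least $4\rho$ apart. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $B(0,1)$ and is supported in the interior of $B(0,2)$. The functions $\chi_x=\chi((\cdot-x)/\rho)$, $x\in X$, have disjoint supports. For polynomials $\pi_x$ of degree less than $r$, scaling gives

$$
\Big\|\sum_{x\in X}\chi_x\pi_x\Big\|_{(\rho)}^2\le C\rho^d\sum_{x\in X}\sum_{|\alpha|<r}\rho^{2|\alpha|}|\partial^\alpha\pi_x(x)|^2.\tag{8}
$$

### A.2 Approximation Tools

The first tool turns the Jackson estimate into exact interpolation.

**Lemma 5 (Hermite interpolation).** *For each separated $X$ there is a linear map $J_X:H^t(\Omega)\to V$ such that $\partial^\alpha J_Xf=\partial^\alpha f$ on $X$ for $|\alpha|<r$, and $[f-J_Xf]\le C\eta\|f\|_{(\rho)}$.*

*Proof.* Let $I_Xu=\sum_x\chi_x\pi_x$, where $\pi_x$ is the Taylor polynomial of $u$ at $x$ of degree $r-1$. Each grid cube contains boundedly many points of $X$, so (8) gives $\|I_Xu\|_{(\rho)}\le C[u]$.

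Set $f_0=f$ and $f_{i+1}=I_X(f_i-Jf_i)$. By (7), $\|f_{i+1}\|_{(\rho)}\le C\eta\|f_i\|_{(\rho)}$, and we choose $R$ so that $C\eta\le1/2$. Define $J_Xf=\sum_{i\ge0}Jf_i$.

On $X$, the derivatives of $Jf_i$ of order less than $r$ equal those of $f_i-f_{i+1}$. Their sum telescopes to those of $f$. Finally, (7) gives

$$
[f-J_Xf]\le[f-Jf]+\sum_{i\ge1}[Jf_i]\le C\eta\|f\|_{(\rho)}.\qquad\square
$$

This error is small only in a mean-square sense over the cubes. To control signs at every point, the next proof raises the amplitude of the target wherever the error is large.

**Lemma 6 (Small balls as positivity sets).** *For each separated $X$ and $0<h\le\rho/2$, there is $g\in V$ with*

$$
\Omega\cap B(X,h)\subset\{g>0\}\subset B(X,2h).
$$

*Proof.* Put $\vartheta=2h^2/\rho^2\le1/2$ and

$$
\omega(y)=1+\sum_{x\in X}\chi_x(y)\big(|y-x|^2/\rho^2-1\big).
$$

Then $\omega(y)=|y-x|^2/\rho^2$ on $B(x,\rho)$ for $x\in X$, and $\omega\ge1$ outside these balls. Also $|\partial^\alpha\omega|\le C\rho^{-|\alpha|}$ for $|\alpha|\le t$.

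For each of the finitely many grid cubes $Q$ meeting $\Omega$, let $\zeta_Q\ge0$ be a scaled copy of a fixed smooth bump, equal to $1$ on $Q$ and supported in $3Q$. For a real vector $\xi=(\xi_Q)$, define

$$
a_\xi=\sum_Q\xi_Q\zeta_Q,\qquad f_\xi=a_\xi(\vartheta-\omega),\qquad e_\xi=J_Xf_\xi-f_\xi .
$$

We have $\|f_\xi\|_{(\rho)}\le C\rho^{d/2}|\xi|$, where $|\xi|$ is the Euclidean norm. Lemma 5 therefore gives

$$
\Big(\sum_Q|e_\xi|_Q^2\Big)^{1/2}\le C\eta|\xi|.
$$

Since $e_\xi$ is linear in $\xi$ and $|\cdot|_Q$ is a seminorm, the map $\xi\mapsto(1+2d\,|e_\xi|_Q)_Q$ is a contraction for large $R$. Let $\xi$ be its fixed point. All its entries are at least $1$, so $a_\xi\ge\xi_Q>2d\,|e_\xi|_Q$ on $Q$.

For $y\in Q\cap\Omega$ we claim that $|e_\xi(y)|\le d\,|e_\xi|_Q\,\omega(y)$. If $\omega(y)\ge1$, this is immediate. Otherwise $|y-x|\le\rho$ for some $x\in X$, and the segment from $x$ to $y$ lies in $3Q$. The claim then follows from Taylor's theorem, because $\tilde e_\xi$ and its gradient vanish at $x$ and $r\ge2$.

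Thus $|e_\xi|\le a_\xi\omega/2$ on $\Omega$, and $g=J_Xf_\xi$ satisfies

$$
a_\xi\big(\vartheta-\tfrac32\omega\big)\le g\le a_\xi\big(\vartheta-\tfrac12\omega\big).
$$

On $\Omega\cap B(X,h)$ we have $\omega\le\vartheta/2$, so $g>0$. Conversely, $g(y)>0$ forces $\omega(y)<2\vartheta\le1$, and hence $y\in B(X,2h)$. $\square$

### A.3 Approximation by Masked Modes

On a separated family of balls, the accuracy of $V$ is governed by their radius rather than by $\delta$.

**Lemma 7 (Local approximation).** *Let $0<h\le\rho$, and let $X_1,\dots,X_N$ be separated sets. Suppose that no point lies in more than $\Theta$ of the balls $B(x,h)$, $x\in X_j$, $j\le N$, counted with multiplicity. For $1\le s\le r$ and $u\in H^s(\Omega)$, there are $v_j\in V$ with*

$$
\sum_j\|u-v_j\|^2_{L^2(\Omega\cap B(X_j,h))}\le C\,\Theta\,h^{2s}\|u\|_s^2 .
$$

*Proof. Coarse approximation.* Let $u_\rho$ be obtained from $\tilde u$ by deleting all frequencies above $1/\rho$. Then $\|u-u_\rho\|_i\le C\rho^{s-i}\|u\|_s$ for $i\le s$, and $\|u_\rho\|_t\le C\rho^{s-t}\|u\|_s$.

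By (4), $\|u_\rho-Ju_\rho\|_i\le C\rho^{s-i}\|u\|_s$ for $i=0$ and $i=t$. The interpolation inequality extends this to all intermediate $i$. With $v_0=Ju_\rho$ and $e=u-v_0$, we obtain

$$
\rho^i\|e\|_i\le C\rho^s\|u\|_s\qquad(0\le i\le s).\tag{9}
$$

*Local polynomials.* For each ball $B=B(x,h)$, the Bramble–Hilbert lemma gives a polynomial $\pi_x$ of degree less than $s$ with

$$
|\tilde e-\pi_x|_{H^i(B)}\le Ch^{s-i}|\tilde e|_{H^s(B)}\qquad(0\le i\le s).
$$

Put $\beta_x^2=\sum_{i\le s}\rho^{2i}|\tilde e|_{H^i(B)}^2$. Using $h\le\rho$ and the equivalence of norms on polynomials, we get

$$
\|\tilde e-\pi_x\|_{L^2(B)}^2\le C(h/\rho)^{2s}\beta_x^2,\qquad h^d\rho^{2|\alpha|}|\partial^\alpha\pi_x(x)|^2\le C\beta_x^2.\tag{10}
$$

*Interpolation.* Let $y_j=J_{X_j}\big(\sum_{x\in X_j}\chi_x\pi_x\big)$. By (7), (8), (10) and Lemma 5,

$$
[y_j]^2\le C(\rho/h)^d\sum_{x\in X_j}\beta_x^2 .
$$

The Taylor polynomial of $y_j$ of degree $s-1$ at $x\in X_j$ is $\pi_x$. If $x\in Q$, it follows that $|\tilde y_j-\pi_x|\le C(h/\rho)^s|y_j|_Q$ on $B(x,h)$. Therefore

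$$
\sum_{x\in X_j}\|\tilde y_j-\pi_x\|^2_{L^2(B(x,h))}\le C(h/\rho)^{2s+d}[y_j]^2\le C(h/\rho)^{2s}\sum_{x\in X_j}\beta_x^2 .
$$

Take $v_j=v_0+y_j$, so that $u-v_j=e-y_j$. Combine the last estimate with (10) and sum over $j$. By (9), the sum of all the $\beta_x^2$ is at most $C\Theta\rho^{2s}\|u\|_s^2$. $\square$

Put $\gamma=(8d+3)^d$. A *mask* is a subset of $\Omega$ of the form

$$
E=\{g_0>0\}\setminus\bigcup_{i=1}^\gamma\{g_i>0\},\qquad g_0,\dots,g_\gamma\in V.\tag{11}
$$

**Lemma 8 (Partition into masks).** *Let $\Lambda\ge1$ and $0<h\le\rho/2$. There are $N\le C(\Lambda\rho/h)^d$ disjoint sets $X_j\subset\Omega$, each with mutual distances at least $4\Lambda\rho$, and a partition of $\Omega$ into masks $E_j\subset B(X_j,2h)$. The union of the $X_j$ has at most one point in each cell of a grid of side $h/\sqrt d$.*

*Proof.* Choose one point of $\Omega$ in each half-open cell that meets $\Omega$. Color the cells by their index modulo $q=\lceil4\sqrt d\,\Lambda\rho/h\rceil+1$ in each coordinate. The $N=q^d$ color classes $X_j$ have mutual distances at least $(q-1)h/\sqrt d\ge4\Lambda\rho$.

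Let $G_j$ be the positivity set from Lemma 6 for $X_j$ and $h$. These sets cover $\Omega$, because the cells have diameter $h$. If $G_i$ meets $G_j$, then two cells of these colors have indices differing by at most $4\sqrt d+1$ in each coordinate. Hence $G_j$ meets at most $\gamma$ of the other sets, and $E_j=G_j\setminus\bigcup_{i<j}G_i$ is a mask. $\square$

### A.4 Realization in AMOR

We use one limit principle throughout. Uniformly Lipschitz maps that converge pointwise converge uniformly on compact sets, and so do their compositions. It also applies jointly in the input and in weights ranging over a bounded set.

A *step of width $b$* is a map

$$
z\mapsto O\,\varrho(Wz+\Phi T\Phi^*z)
$$

with at most $b$ input fields and at most $b$ neurons. Here $O$ is a matrix, and $\varrho$ applies $\sigma$, the positive part, or the identity to each neuron. A *program* is a composition of steps that maps one field to one field, with $\mathbf 1$ supplied among the inputs of every step. It is *factorized* if all its tensors are. A tensor whose output channels each read only one input channel is factorized.

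The next two lemmas hold for any basis.

**Lemma 9 (Programs are networks).** *A program of width $b$ with $S\ge2$ steps is realized by AMOR with $L=S-1$ and $w=4b+1$. Factorized programs give factorized networks.*

*Proof.* By (3), $\sigma(\kappa x)/\kappa\to x_+$ uniformly as $\kappa\to\infty$, with a fixed Lipschitz constant. Also $x=x_+-(-x)_+$. We may therefore assume that each step has at most $2b$ neurons, all with activation $\sigma$.

Use one channel for a nonzero constant, and two banks of $2b$ channels. Before each block, the active bank holds the previous neuron outputs $y$ plus known constants, and the idle bank holds known constants only. Initially $y=a$.

The inputs of the next step are then linear combinations of the channels, since the constant channel lets us subtract the known constants. Substituting these combinations into a factorized tensor changes only its factor $\mathsf A$.

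The block (1) adds the new neuron outputs to the idle bank. At the same time, give each active channel the preactivation $\kappa-y$, with a new parameter $\kappa>0$. This replaces $y$ by $\kappa+R_\kappa(y)$, where

$$
R_\kappa(y)=\sigma(\kappa-y)-(\kappa-y).
$$

The maps $R_\kappa$ are uniformly Lipschitz and satisfy $|R_\kappa(y)|\le|y|+\sup_x|\sigma(x)-x_+|$. By (3) and dominated convergence, $R_\kappa(y)\to0$ in $L^2$. In the limit, the banks have exchanged roles.

Block $1$ has no residual term. It simply writes the new outputs, zeros in the other bank, and a nonzero value of $\sigma$ in the constant channel. Once known constants are subtracted, all blocks are Lipschitz uniformly in $\kappa$, so the limit principle applies. Finally, two neurons of the output network approximate the last linear combination. $\square$

**Lemma 10 (Factorizing a step).** *Every step of width $b$ is a composition of three factorized steps of width $O(b\min(b,\sqrt k))$. The entries of its tensor are copied into the factors.*

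*Proof.* It suffices to compute $\Phi T\Phi^*z$ in two factorized steps with identity activation, while carrying $z$ along. The third step applies $W$, $\varrho$ and $O$ pointwise. Since $\Phi^*\Phi=I$, we may work with $Z=\Phi^*z$. We give two constructions.

*With $b^2$ channels.* Let channel $(i,j)$ apply the matrix $T_{\cdot,\cdot,i,j}$ to channel $j$. Then sum over $j$ pointwise.

*With at most $3b\sqrt k$ channels.* Put $k_1=\lfloor\sqrt k\rfloor$ and $k_2=\lceil k/k_1\rceil\le3\sqrt k$. Label the modes by distinct pairs $(\alpha,\xi)$ with $\alpha\le k_1$ and $\xi\le k_2$, treating entries with unused labels as zero. Since $k_1^2\le k$, we can also assign a distinct mode $\langle\alpha',\alpha\rangle$ to each pair $\alpha',\alpha\le k_1$.

The first tensor forms

$$
Y_{\langle\alpha',\alpha\rangle,(\xi,j)}=Z_{(\alpha,\xi),j}.
$$

It is factorized, since channel $(\xi,j)$ reads only channel $j$. The second tensor has the factors

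$$
\mathsf A_{\langle\alpha',\alpha\rangle,(\xi',i),(\xi,j)}=T_{(\alpha',\xi'),(\alpha,\xi),i,j},\qquad
\mathsf B_{(\alpha',\xi'),\langle\alpha',\alpha\rangle,(\xi',i)}=1,
$$

with all other entries zero. Its channel $(\xi',i)$ contains $(TZ)_{(\alpha',\xi'),i}$ at each mode $(\alpha',\xi')$, and zero at the remaining modes. Summing over $\xi'$ pointwise gives $TZ$. $\square$

A *block operator of order $N$* is an affine map

$$
\mathcal Bu=\sum_{i=1}^N\mathbf 1_{E_i}\Big(v_i+\sum_{j=1}^N\Phi M_{ij}\Phi^*(\mathbf 1_{E'_j}u)\Big),\tag{12}
$$

where $E_i,E_j'$ are masks, $v_i\in V$ and $M_{ij}\in\mathbb R^{k\times k}$.

**Lemma 11 (Realization of block operators).** *For every integer $b\ge1$, the map $\mathcal B$ is a pointwise limit of uniformly Lipschitz programs of width $Cb$ with $4\lceil N/b\rceil^2$ steps. If all $v_i=0$ and $M_{ij}=0$ for $i\ne j$, these programs are factorized.*

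*Proof.* Let $H_\kappa(x)=(\kappa x)_+-(\kappa x-1)_+\in[0,1]$. For a mask (11), define

$$
q_E=1-H_\kappa(g_0)+\sum_{i\ge1}H_\kappa(g_i)\ge0,\qquad
\Gamma_Eu=(u-\kappa q_E)_+-(-u-\kappa q_E)_+ .
$$

Fix $x\in\Omega$. For large $\kappa$, we have $q_E(x)=0$ if $x\in E$, and $q_E(x)\ge1$ otherwise. The map $\Gamma_E$ is a soft threshold, so it is $1$-Lipschitz and $|\Gamma_Eu|\le|u|$. Hence $\Gamma_Eu\to\mathbf 1_Eu$ in $L^2$.

Cut the index pairs $(i,j)$ into $\lceil N/b\rceil^2$ tiles with sides at most $b$. Carry $u$ and an accumulator through all steps, and process each tile as follows.

1. Compute $q_E$ for its at most $2b$ masks from the field $\mathbf 1$, using (6).
2. Compute the fields $\Gamma_{E'_j}u$.
3. Compute $y_i=\sum_j\Phi M_{ij}\Phi^*\Gamma_{E_j'}u$, summing within the tile. In one tile of each row, also add $v_i$ using (6).
4. Add $\sum_i\Gamma_{E_i}y_i$ to the accumulator.

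Each step has width $O(\gamma b)$. The resulting maps are Lipschitz uniformly in $\kappa$ and converge to $\mathcal B$. In the diagonal case, each neuron reads at most one field through the tensor. $\square$

### A.5 Proofs of the Main Theorems

**Proof of Theorem 2.** *The refined space.* Apply Lemma 8 with $\Lambda=1$ and $h=n^{-1/d}/2$. It gives $N\le Cn/k$ masks. Set

$$
U_n=\bigoplus_j\mathbf 1_{E_j}V.
$$

This space contains $V$ and has dimension at most $Cn$. The balls of radius $2h$ around the points of the $X_j$ have bounded overlap. Lemma 7 therefore gives an approximant $\sum_j\mathbf 1_{E_j}v_j$ that proves (5) for $s\ge1$, and the case $s=0$ is trivial. With $^+$ denoting the pseudoinverse,

$$
P_nu=\sum_j\mathbf 1_{E_j}\Phi\,(\Phi^*\mathbf 1_{E_j}\Phi)^+\,\Phi^*(\mathbf 1_{E_j}u).\tag{13}
$$

*Storing a hidden layer in one field.* A lattice in a fixed cube inside $\Omega$ gives a separated set with at least $ck$ points. Taking small translates and subsets, we obtain at most $Cn/k$ disjoint separated sets $X_i'$ with exactly $n$ points in total. Index the neurons of a hidden layer by these points.

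Let $\epsilon$ be so small that all $n$ balls $B(x,2\epsilon)$ are disjoint and lie in $\Omega$. Let $G_i$ be the positivity set from Lemma 6 for $X_i'$ and $\epsilon$. For $x\in X_i'$, put $G_x=G_i\cap B(x,2\epsilon)$ and $\psi_x=J_{X_i'}\chi_x\in V$. Then $\psi_x$ equals $1$ at $x$ and vanishes at the other points of $X_i'$. Define

$$
\mathsf Wz=\sum_i\mathbf 1_{G_i}\sum_{x\in X_i'}z_x\psi_x,\qquad
(\mathsf Ru)_x=|G_x|^{-1}\langle\mathbf 1_{G_i}u,\psi_x\rangle\quad(x\in X_i').
$$

The $\psi_x$ are continuous and independent of $\epsilon$, and $|G_y|/|G_x|\le2^d$. Consequently,

$$
(\mathsf R\sigma(\mathsf Wz))_x=\sum_{y\in X_i'}\frac{|G_y|}{|G_x|}\big(\sigma(z_y)\psi_x(y)+o(1)\big)\longrightarrow\sigma(z_x)
$$

as $\epsilon\to0$, uniformly for bounded $z\in\mathbb R^n$. For $D\ge1$, it follows that $P_n\Psi P_n$ is the limit, uniformly on compact sets, of

$$
(P_nF_D\mathsf R)\circ\sigma\circ(\mathsf WF_{D-1}\mathsf R)\circ\cdots\circ\sigma\circ(\mathsf WF_0P_n).
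$$

By (13) and the definitions of $\mathsf W$ and $\mathsf R$, each bracket is a block operator of order at most $Cn/k$. For $D=0$ there is the single block operator $P_nF_0P_n$.

*Counting.* By Lemma 11, these compositions are limits of programs of width $Cb$ with at most

$$
C(D+1)\big(1+n^2/(bk)^2\big)
$$

steps. In the dense case, Lemma 9 allows $b\ge cw$. In the factorized case, Lemmas 9 and 10 triple the number of steps and require $Cb\min(b,\sqrt k)\le w$. This allows $b\ge c\max(\sqrt w,\,w/\sqrt k)$. In both cases $(bk)^2\ge cp$, which gives the stated depth. $\square$

**Proof of Theorem 3.** *Upper bound.* Take $n=\lfloor c\sqrt{Lp}\rfloor$ with $c$ small. Since $p\ge wk^2$ and $L,w$ are large, we have $n\ge k$, and the depth in Theorem 2 with $D=0$ is at most $L$.

For $\mathcal A\in\mathfrak L$, estimate (5) gives $\|\mathcal A(I-P_n)\|=\|(I-P_n)\mathcal A^*\|\le Cn^{-m/d}$. For $a\in K$, therefore,

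$$
\|\mathcal Aa-P_n\mathcal AP_na\|_0\le\|(I-P_n)\mathcal Aa\|_0+\|\mathcal A(I-P_n)\|\,\|(I-P_n)a\|_0\le Cn^{-(s+m)/d}.
$$

By (13), the matrices $M_{ij}$ of $P_n\mathcal AP_n$ depend linearly and continuously on $\mathcal A$, and they stay bounded on $\mathfrak L$. The masks do not depend on $\mathcal A$. Since $K$ is compact in $L^2$, the limit parameters in Lemmas 9 and 11 can be fixed once for all of $\mathfrak L$, at an arbitrarily small additional error. The network parameters are then affine functions of the $M_{ij}$, and hence continuous in $\mathcal A$.

*Lower bound.* Fix a nonzero smooth compactly supported function whose moments of order less than $s$ vanish. Let $Y$ be spanned by $n$ disjoint copies of it in $\Omega$, at scale $\epsilon\asymp n^{-1/d}$. Write $\Pi_Y$ for the orthogonal projection onto $Y$. Scaling and the Bramble–Hilbert lemma give

$$
\|y\|_i\le C\epsilon^{-i}\|y\|_0\quad(y\in Y,\ i\le r),\qquad\|\Pi_Yu\|_0\le C\epsilon^s\|u\|_s.\tag{14}
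$$

For linear $M:Y\to Y$, put $\mathcal A_M=c_0\epsilon^mM\Pi_Y$, with $c_0>0$ small. By (14), $\mathcal A_M\in\mathfrak L$ whenever $\|M\|\le1$, and

$$
\sup_{a\in K}\|\mathcal A_Ma\|_0\ge c\,\epsilon^{s+m}\|M\|.\tag{15}
$$

Choose $n\le C\sqrt{Lp}$ so that $n^2$ exceeds the number of parameters. The Borsuk–Ulam theorem on the sphere $\|M\|=1$ gives an $M$ with $\theta(\mathcal A_M)=\theta(-\mathcal A_M)$. By (15) and the triangle inequality, this network has error at least $c\epsilon^{s+m}$ on one of the two operators.

For $B$-bit parameters, choose $n\le C\sqrt{BLp}$ so that $n^2$ exceeds the total number of bits. By comparison of volumes, the ball $\|M\|\le1$ contains $2^{n^2}$ points at mutual distance at least $1/2$. Two of them receive the same network, and (15) applies to their difference. $\square$

The lower bound uses only the number of parameters, which gives the second row of the table in Section 3. For the first row, take $n=k+1$ and $M=I$, with inputs $\pm y$ for some $y\in Y$ orthogonal to $V$.

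**Proof of Theorem 4.** *Part 1.* A dense network is a program of width $2w+1$ with $L+2$ steps. Identity neurons carry the residual terms, and the field $\mathbf 1$ supplies the biases. Lemmas 10 and 9 give depth $3L+5$ and width $w'=O(w\min(w,\sqrt k))$. Both $w'^2k$ and $w'k^2$ are $O(w^2k^2)$.

*Part 2.* We have $p=wk(w+k)\ge2(wk)^{3/2}$, so $w^2k^2\le p^{4/3}$.

*Part 3, construction.* Let $\Lambda\ge1$ be a bi-Lipschitz constant of $\tau$, and let $n\ge k$. Apply Lemma 8 with this $\Lambda$ and $h=n^{-1/d}/(4\Lambda)$, so that $N\le Cn/k$. Each set $\tau(X_j)$ is separated. Lemma 6 with radius $2\Lambda h$ gives masks $E_j'$ with

$$
\tau(E_j)\subset E_j'\subset B(\tau(X_j),4\Lambda h).
$$

These balls also have bounded overlap, because $\tau$ is bi-Lipschitz.

Let $\Pi_j$ and $\Pi_j'$ be the orthogonal projections onto $\mathbf 1_{E_j}V$ and $\mathbf 1_{E_j'}V$. Put $\mathcal T_n=\sum_j\Pi_j\mathcal T\Pi_j'$. By orthogonality, a change of variables, and two applications of Lemma 7,

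$$
\|\mathcal Ta-\mathcal T_na\|_0^2\le\sum_j\|\mathcal Ta-\Pi_j\mathcal Ta\|_{L^2(E_j)}^2+C\sum_j\|a-\Pi_j'a\|_{L^2(E_j')}^2\le Cn^{-2s/d}\|a\|_s^2 .
$$

The map $\mathcal T_n$ is a diagonal block operator. By Lemma 11 with $b=N$ and Lemma 9, it is realized by factorized networks with $L=3$ and width at most $Cn/k$. Taking $n=\lfloor ck^2\rfloor$ makes this width at most $k$, and gives error at most $Ck^{-2s/d}$.

*Part 3, lower bound.* Consider any network of depth $L'$ and width $w'$ with $k'$ modes. Let $Z(a)\in\mathbb R^{(L'+1)w'k'}$ list all the encoded arrays $\Phi^*z^{(\ell)}$. This vector depends continuously on $a$.

Choose a ball $S\subset\Omega$ disjoint from $\tau(S)$. Let $Y$ be as in (14), with $n=(L'+1)w'k'+1$ bumps supported in $\tau(S)$. The Borsuk–Ulam theorem gives $a\in Y$ with $\|a\|_s=1$ and $Z(a)=Z(-a)$.

The inputs $a$ and $-a$ agree on $S$ and produce identical nonlocal terms in every block. By induction on (1), the two outputs agree on $S$. One of the two errors is therefore at least

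$$
\|a\circ\tau\|_{L^2(S)}\ge c\|a\|_0\ge c\,(L'w'k')^{-s/d}.
$$

An error of at most $2\varepsilon_k$ forces $L'w'k'\ge ck^2$. A dense network then has at least $L'(w'k')^2\ge ck^4/L'$ parameters, and $k^4\asymp p^{4/3}$. $\square$

### A.6 Scope and Basis Choice

**Proof of Proposition 1.** *Polynomials.* Rescale so that $\bar\Omega\subset(-1,1)^d$. Extend $u$ linearly to an $H^t$ function supported in a fixed compact subset of this cube. Substituting $x_i=\cos\phi_i$ gives a periodic $H^t$ function that is even in each variable.

Truncate its Fourier series to frequencies of $\ell^1$ norm at most $q$. The truncation is stable in $H^t$ and has $L^2$ error at most $C(q+1)^{-t}\|u\|_t$. It is a polynomial in $x$ of total degree at most $q$. The substitution is a smooth diffeomorphism near $\bar\Omega$, and $k\le(q+1)^d$. This proves (4).

*POD.* We adapt the head–tail argument used for randomized range finders [16]. Constants in this part may depend on the law of the field.

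Let $(\lambda_j,e_j)$ be the covariance eigenpairs, and write $u_j=\langle u,e_j\rangle$. The singular values of the embedding $H^\nu(\Omega)\subset L^2(\Omega)$ have order $j^{-\nu/d}$, and $H^t$ is the interpolation space of exponent $t/\nu$ between $L^2$ and $H^\nu$. Hence

$$
\lambda_j\asymp j^{-2\nu/d},\qquad\|u\|_t^2\asymp\sum_jj^{2t/d}u_j^2.\tag{16}
$$

Put $n=n_s-1\ge k$. Up to a scalar factor, the centered sample covariance has the law of $YY^*$, where

$$
Y=n^{-1/2}\operatorname{diag}(\lambda_j^{1/2})\,G:\mathbb R^n\to L^2(\Omega)
$$

in the basis $(e_j)$, and $G$ has independent standard Gaussian entries. Thus $V$ is spanned by the first $k$ left singular vectors of $Y$. Split $Y=Y_1+Y_2$ into its first $\lfloor k/4\rfloor$ rows and the rest, and let $G_1$ be the corresponding first rows of $G$.

We use two Gaussian estimates:

- The least singular value of $G_1$ is at least $\sqrt n/4$, except with probability $e^{-n/32}$ [15, Thm. II.13].
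- For a Hilbert–Schmidt diagonal matrix $\Delta$, we have $\|\Delta G\|\le\|\Delta\|_{\rm HS}+2\sqrt n\,\|\Delta\|$, except with probability $e^{-n/2}$. This follows from [16, Props. 10.1 and 10.3] by passing to the limit in the number of rows.

Apply the second estimate with entries $j^{i/d}\lambda_j^{1/2}$, $j>\lfloor k/4\rfloor$, for $i=0$ and $i=t$. Since $\nu-t>d/2$, we have $\|\Delta\|\le C\delta^{\nu-i}$ and $\|\Delta\|_{\rm HS}\le C\sqrt k\,\delta^{\nu-i}$. With the stated probability, the first estimate holds together with

$$
\|Y_2\|_{\mathbb R^n\to H^i}\le C\delta^{\nu-i}\qquad(i=0,t).\tag{17}
$$

In particular, $V\subset H^t(\Omega)$.

Given $u\in H^t$, let $u'$ be its projection onto the first $\lfloor k/4\rfloor$ eigenfunctions, and put $\alpha=Y_1^+u'$. Then $Y_1\alpha=u'$, and (16) gives $|\alpha|\le C\delta^{t-\nu}\|u\|_t$. Define the linear map $Ju=\Pi_VY\alpha$, where $\Pi_V$ is the orthogonal projection onto $V$.

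By the singular value decomposition, $(I-\Pi_V)Y\alpha=Y\alpha'$ with $|\alpha'|\le|\alpha|$. Since $Y_1$ has rank at most $k$, the $(k+1)$st singular value of $Y$ is at most $\|Y_2\|$. Hence

$$
\|Y\alpha'\|_0\le\|Y_2\|\,|\alpha|\le C\delta^t\|u\|_t .
$$

Using $\|Y_1\alpha'\|_0\le\|Y\alpha'\|_0$ with (16) and (17), we also get

$$
\|Y\alpha'\|_t\le C\delta^{-t}\|Y_1\alpha'\|_0+\|Y_2\alpha'\|_t\le C\|u\|_t .
$$

Finally,

$$
u-Ju=(u-u')-Y_2\alpha+Y\alpha'.
$$

Each of the three terms is bounded by $C\delta^t\|u\|_t$ in $L^2$ and by $C\|u\|_t$ in $H^t$. This proves (4). $\square$
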